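# How Much Pre-training Is Too Much? Good Subnetworks Appear and Then Expire

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning is usually applied to a fully trained network, and existing guarantees only improve as pre-training continues. We prove that the times at which pruning succeeds can instead form a bounded window. We study gradient descent on the first layer of a width-$N$ two-layer network, with Gaussian inputs in dimension $d$ and a single-index target whose leading Hermite term is cubic. The window opens at a sharp threshold of order $\sqrt{d/\log N}$, whose constant we determine. Before the threshold, no $d^{3-\delta}$ neurons improve on the zero predictor, whatever their output weights. Just after it, greedy forward selection finds a subnetwork of dimension-free size with arbitrarily small training and test loss, although the dense network has made no progress. Further training destroys these subnetworks: for tanh, every subnetwork of the fully trained network retains about 93% or more of the initial loss. The results hold at polynomial width and sample size, over an infinite training horizon.

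## 1 Introduction

Neural network pruning starts from a pre-trained dense network and keeps a small part of it. Experiments on lottery tickets [7] and early-bird tickets [15] suggest that some pre-training is needed, but much less than a full run. Wolfe et al. [13] asked how much is enough. They bounded the loss of greedy forward selection [14] by the loss of the dense network plus a term that decays with the subnetwork size, and deduced a sufficient number of pre-training steps.

A bound of this form leaves three questions open. Is the pre-training necessary? Can a subnetwork be good while the dense network is still bad? Is a later checkpoint always at least as good to prune as an earlier one?

In this paper we answer all three in a standard feature-learning model. *Good subnetworks appear at a sharp time, without any progress by the dense network, and they later expire.* For tanh the picture is as follows, where $\mathcal L_0$ is the loss of the zero predictor.

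| Pre-training time | Pruned network | Dense network |
|---|---|---|
| $t\le(1-\delta)T_*$ | loss at least $\mathcal L_0-o(1)$ | loss $\mathcal L_0-o(1)$ |
| $(1+\delta)T_*\le t\le T_\dagger$ | loss at most $\epsilon$, with $O_\epsilon(1)$ neurons | loss $\mathcal L_0-o(1)$ |
| all large $t$ | loss at least about $0.93\,\mathcal L_0$ | loss $\mathcal L_0-o(1)$ |

The luckiest neurons reach the target direction first. While they travel, they occupy a range of intermediate overlaps with it, and these features span the target. The arrivals also create a linear error term, which the network cancels by pushing the remaining neurons the other way. This cuts off the supply of travelling neurons. At the end only one useful feature is left, and one feature is not enough.

**Notation.** We write $\operatorname{avg}$ for an average over neurons, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Gaussian $L^2$ norm. The coefficient of $\varphi$ on the orthonormal Hermite polynomial $\mathrm{He}_l$ is $\varphi_l$. Positive constants $c,C$ do not depend on the dimension, width, sample size or step size. Put
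$$\nu=d^{-1/2},\qquad L=\log d,\qquad Q=\exp(L^{2/3}).$$
Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le Q^CY$. Note that $Q=d^{o(1)}$, and that $Q$ exceeds every power of $L$.

**Network Parameterization.** For a fixed output scale $B>0$, the network is
$$f(x)=\frac1N\sum_{i=1}^N\sigma(w_i\cdot x),\qquad \sigma=B\bar\sigma,\qquad w_i\in\mathbb S^{d-1}.$$

**Assumption 1.** *(Neural Network) The activation $\bar\sigma$ is odd, each of its derivatives of order at least one is bounded, and all its odd Hermite coefficients are nonzero. The initial weights are independent and uniform on the sphere.*

The function tanh qualifies. Indeed, $\tanh z=\int_0^\infty \frac{\sin(tz)}{\sinh(\pi t/2)}\,dt$, so each odd derivative has a nonzero Gaussian mean.

**The Dataset.** We observe $m$ independent pairs with $x_j\sim\mathcal N(0,I_d)$ and $y_j=g(\theta\cdot x_j)$, where $|\theta|=1$. Let $\psi(s)=\sum_l g_l\sigma_ls^l$.

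**Assumption 2.** *(Data) The link $g$ is odd, has polynomial growth, and satisfies $g_1=0$. Moreover, $a:=3g_3\sigma_3>0$ and $\psi'>0$ on $(0,1]$.*

For tanh, two examples are $g(z)=3z-z^3$ and tanh minus its linear Hermite component. The training and test losses are
$$\hat{\mathcal L}[f]=\frac1{2m}\sum_j(f(x_j)-y_j)^2,\qquad \mathcal L[f]=\tfrac12\|f-g(\theta\cdot x)\|^2,$$
and $\mathcal L_0=\frac12\|g\|^2$. Pre-training is full-batch gradient descent on the sphere:
$$w_i\leftarrow\frac{w_i-\eta N\nabla_i\hat{\mathcal L}}{|w_i-\eta N\nabla_i\hat{\mathcal L}|},$$
where $\nabla_i$ is the spherical gradient. Time $t$ is $\eta$ times the number of iterations. Between iterates we interpolate by taking a partial step.

## 2 Pruning with greedy forward selection

We use the algorithm of Ye et al. [14], allowing a selected neuron to enter with either sign. The weights $w_i$ are fixed during pruning, and there is no re-training.

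**Algorithm 1 (Greedy Forward Selection).** For $k=1,2,\dots$, choose $i_k\in[N]$ and $\varsigma_k\in\{\pm1\}$ to minimize the training loss of
$$f_k(x)=\frac1k\sum_{r\le k}\varsigma_r\,\sigma(w_{i_r}\cdot x).$$

Every $f_k$ lies in the convex hull $\mathcal M$ of the functions $\pm\sigma(w_i\cdot x)$. Let $\mathcal D$ be the diameter of $\mathcal M$ in the empirical $L^2$ norm. Our lower bounds apply to general combinations $f_{\mathbf c}=\sum_ic_i\sigma(w_i\cdot x)$. The case $\|\mathbf c\|_1\le1$ already includes every subnetwork in the sense of [13, 14], of any size.

## 3 When does a good subnetwork exist?

Our first lemma is the Frank–Wolfe bound of [13, 14]. We compare with the best point of $\mathcal M$, since the dense network will be a poor benchmark.

**Lemma 1.** *$\hat{\mathcal L}[f_k]\le\min_{\mathcal M}\hat{\mathcal L}+\mathcal D^2(1+\log k)/(2k)$.*

*Proof.* Let $\Delta_k$ be the excess loss, with $f_0\in\mathcal M$ arbitrary. Compare the greedy choice with the vertex that minimizes the linearization of the loss at $f_{k-1}$. Convexity gives $\Delta_k\le(1-1/k)\Delta_{k-1}+\mathcal D^2/(2k^2)$. Multiply by $k$ and sum. ∎

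Define
$$T_*=\frac1a\sqrt{\frac d{2\log N}},\qquad T_\dagger=\frac1a\sqrt{\frac d{\log d}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\epsilon,\delta\in(0,1)$ and $B>0$. There is a constant $A\ge60/\delta$ with the following property. Suppose $d^A\le N\le d^{\log d}$, $m\ge d^A$ and $\eta\le d^{-8}$. Then, with probability tending to one as $d\to\infty$, the following statements hold for both the training and the test loss.*

**(a) Too early.** *For all $t\le(1-\delta)T_*$, every $f_{\mathbf c}$ with at most $d^{3-\delta}$ nonzero coefficients has loss at least $\mathcal L_0-o(1)$.*

**(b) The window.** *Suppose $B\ge B_0(\epsilon,\bar\sigma,g)$. There is a $k$, independent of $d,N,m$, such that for all $t\in[(1+\delta)T_*,T_\dagger]$, Algorithm 1 returns an $f_k$ with loss at most $\epsilon$.*

**(c) Too late.** *At all but at most $Nd^3/\eta$ iterations, and hence at all sufficiently late ones, every $f_{\mathbf c}$ with $\|\mathbf c\|_1\le d^{0.49}$ has loss at least*
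$$\frac{\sigma_1^2}{\|\sigma\|^2}\,\mathcal L_0-o(1).$$

**(d) The dense network.** *For all $t\ge0$, the dense network has loss at least $\mathcal L_0-Cd^{-1/2}\log^4d$.*

For tanh, $\sigma_1^2/\|\sigma\|^2\approx0.93$. Parts (a) and (b) identify the amount of pre-training that is necessary and sufficient, including its constant. This amount decreases with the width and does not depend on $m$ in the stated range. Parts (b) and (c) show that an early checkpoint can be far better to prune than the final one.

The failure in (d) is not a lack of capacity. Repeating the neurons selected in (b), and negating their weights where needed, gives a width-$N$ network with loss at most $\epsilon+o(1)$.

### 3.1 Bounding the Interaction Between Neurons

Write $w_i=s_i\theta+u_i$ with $u_i\perp\theta$, and $\rho_i=|u_i|$. Let $\xi_i=u_i(0)/\rho_i(0)$ be the initial transverse direction. We call $z_i=s_i(0)/\nu$ the *label* of neuron $i$.

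The inner product of neuron $i$ with the target is $\psi(s_i)$. The inner product of two neurons is $K(w_i\cdot w_j)$, where
$$K(q)=\kappa q+H(q),\qquad\kappa=\sigma_1^2,\qquad H(q)=\sum_{l\ge3}\sigma_l^2q^l.$$
Both $H$ and $\psi$ are odd and smooth on $[-1,1]$. Put $F(s)=(1-s^2)\psi'(s)$. Then $F(s)=as^2+O(s^4)$, and $F$ is comparable to $s^2(1-s^2)$.

Fix $s_*\in(0,\frac12)$, independent of $B$, such that $F$ and $\psi'$ increase on $[0,s_*]$. The time an isolated neuron needs to reach $s_*$ is
$$h(s)=\int_s^{s_*}\frac{dy}{F(y)}=\frac1{as}+O(1).$$

Partition $[-1,1]$ into *bins* of length $d^{-3}$, and group the neurons by $s_i(0)$. Call a bin *full* if it holds at least $d^{10}$ neurons. Let $X_i=\xi_i\xi_i^\top-I_{\theta^\perp}/(d-1)$ and $\tilde\sigma(z)=\sigma(z)-\sigma_1z$.

**Lemma 2.** *With probability tending to one, the following hold.*

1. *We have $|z_i|\le(1+o(1))\sqrt{2\log N}\le2L$ and $|\operatorname{avg}w_i(0)|\le d^{-5}$. For $i\ne j$, $|\xi_i\cdot\xi_j|\le3L\nu$.*
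2. *The empirical distribution function of the labels is within $d^{-5}$ of the true one. Every bin with expected count at least $2d^{10}$ is full.*
3. *If $I$ is $[N]$ or a full bin, then $\operatorname{avg}_{i\in I}\langle X_i,S\rangle^2\le3\nu^4\|S\|_F^2$ for all matrices $S$.*
4. *For all $|y|\le\frac12$, the function $\operatorname{avg}_i\tilde\sigma((y\theta+\sqrt{1-y^2}\,\xi_i)\cdot x)$ is within $d^{-4}$ in $L^2$ of its expectation over the $\xi_i$.*
5. *Uniformly over the weights, the empirical inner products among the target and the neurons, and their gradients, are within $d^{-5}/4$ of their expectations. The map from the weights to $(N\nabla_i\hat{\mathcal L})_i$ is $d^2$-Lipschitz in both the maximum and the root-mean-square norm over neurons.*

The proof is routine and is given in Appendix A. Everything below is deterministic on this event, with $d$ large.

On $|z|\le3L$, the density of a label is $1+o(1)$ times the standard Gaussian density. Its upper tail is at most $e^{-z^2/2}$. Consequently, for $0\le z\le2L$ and $\Delta\le1/L$,
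$$\frac{\#\{i:z_i\in[z,z+\Delta]\}}N\le C\Delta L\,\frac{\#\{i:z_i>z+\Delta\}}N+Cd^{-5}.\tag{1}$$

Set $\bar u=\operatorname{avg}u_i$, $\lambda=\kappa\operatorname{avg}s_i$ and $\Lambda(t)=\int_0^t|\lambda|$. Differentiating the loss and using Lemma 2(5) gives
$$\dot s_i=\rho_i^2\gamma_i+s_i\,u_i\cdot b_i,\qquad\dot u_i=-\alpha_iu_i-b_i,\qquad\alpha_i=s_i\gamma_i-u_i\cdot b_i,\tag{2}$$
where
$$\gamma_i=\psi'(s_i)-\lambda-\operatorname{avg}_jH'(w_i\cdot w_j)s_j+O(d^{-5}),$$
$$b_i=\kappa\bar u+\operatorname{avg}_jH'(w_i\cdot w_j)u_j+O(d^{-5}).$$
The $O(d^{-5})$ terms cover sampling and discretization. They, and the terms with $j=i$, are absorbed by the larger errors below.

Put $T=Q^3/\nu$, $s_{\rm lo}=\nu/Q^2$ and $s_{\rm hi}=L^4\nu$. A neuron is a *winner* once it has reached $s_*$. It is *eliminated* once it has been at or below $s_{\rm lo}$. Let $p(t)$ be the fraction of winners.

**Lemma 3.** *On $[0,T]$ the following hold.*

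1. *$|u_i-\rho_i\xi_i|\lesssim\nu^{3/2}$, $\ s_i\ge-Cs_{\rm hi}$, and $\operatorname{avg}|s_i|\le Cs_{\rm hi}$.*
2. *$\Lambda(T_\dagger)\le C\nu$, $\ \Lambda(T)\lesssim\nu$, and $p(T_\dagger)\ge\nu/Q$.*
3. *Within time $O(L)$ of winning, a neuron* settles*: from then on $\rho_i\le\rho_*$, where $\nu^{3/2}\le\rho_*\lesssim\nu^{3/2}$.*
4. *An eliminated neuron never again exceeds $2s_{\rm lo}$. From time $C/\nu$ after its elimination, it stays below $-s_{\rm lo}$.*

*The estimates displayed in the proof also hold on $[0,T]$.*

*Proof.* We work up to the first time $\tau\le T$ at which one of the bounds
$$|u_i-\rho_i\xi_i|\le\nu,\qquad s_i\ge-Q\nu,\qquad\operatorname{avg}|s_i|\le Q\nu\tag{3}$$
is about to fail. We will prove item 1 on $[0,\tau]$. Since it strictly improves (3), this forces $\tau=T$.

*Step 1: transverse forces.* Under (3), $|u_i\cdot u_j|\lesssim\nu$ for $i\ne j$. Expanding the square gives, for bounded scalars $y_j$,
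$$|\operatorname{avg}y_ju_j|\lesssim\nu^{1/2}\operatorname{avg}|y_j|+d^{-5}.\tag{4}$$
Since $|H'(w_i\cdot w_j)|\lesssim s_i^2s_j^2+\nu^2$ for $j\neq i$, we obtain
$$|b_i-\kappa\bar u|\lesssim\nu^{3/2}s_i^2+\nu^{5/2},\qquad|\gamma_i-\psi'(s_i)+\lambda|\lesssim\nu s_i^2+\nu^3.\tag{5}$$
In particular, $|\alpha_i|\lesssim s_i^2+\nu^2+|\bar u|$. Averaging (2) and using (4) gives $\dot{\bar u}=-\kappa\bar u+\tilde O(\nu^{1/2}(\nu+|\bar u|))$. Hence $|\bar u|,|b_i|\lesssim\nu^{3/2}$.

For $s_i\ge s_*$ we have $\alpha_i\ge c$, so $\dot\rho_i\le-c\rho_i+|b_i|$. Thus $\rho_i$ decays exponentially until it reaches a level $\rho_*\lesssim\nu^{3/2}$, and stays below it afterwards. This proves item 3.

Let $J=\operatorname{avg}s_i^2\mathbf 1\{i\text{ is unsettled}\}$. The settled neurons form a fraction $\tilde O(\nu)$. Applying (4) only to the others gives
$$\dot{\bar u}=-\kappa\bar u+\tilde O\big(\nu^{1/2}(J+\nu^2+|\bar u|)\big).\tag{6}$$

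*Step 2: a scalar equation.* Put $\omega=\nu^{0.4}$. Use (2), (5) and the inequality $\nu^{3/2}\rho_i|s_i|\le\nu^{1/2}(\rho_i^2s_i^2+\nu^2)$ to get
$$\dot s_i=F(s_i)-\rho_i^2\lambda+O\big(\omega(F(s_i)+\nu^2)\big).\tag{7}$$
Averaging gives
$$\dot\lambda/\kappa=(1+O(\omega))\operatorname{avg}F(s_i)-(1-o(1))\lambda+O(\omega\nu^2).\tag{8}$$
Therefore $\lambda\ge-C\omega\nu^2$. Integrating (8) and (7), we find
$$\Lambda(t)\le2\int_0^t\operatorname{avg}F(s_i)+o(\nu),\qquad\int_0^tF(s_i)\le2\big(s_i(t)-s_i(0)+\Lambda(t)\big)+o(\nu).\tag{9}$$
Equation (7) also yields two comparison rules.

* **(U)** Let $z=\max(z_i,1)$. If $a\nu zt\le1-1/L$, then $s_i(t)\le2z\nu/(1-a\nu zt)$. To see this, compare with $\dot y=(1+C\omega)ay^2$, $y(0)=z\nu$.
* **(W)** Suppose $s_i(t')\ge\Lambda(t'')+y_0$, where $\nu\le y_0<s_*$ and $t''-t'\ge(1+C\omega)h(y_0)$. Then $i$ wins by time $t''$. Indeed, until it wins, $y=s_i-\int_t^{t''}|\lambda|$ satisfies $\dot y\ge(1-C\omega)F(y)$.

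*Step 3: the first winners.* Consider $t\le T_\dagger$, for as long as $\Lambda\le L^{1/8}\nu$. We bound $\int\operatorname{avg}F$ by splitting the neurons into three groups.

* Labels above $\sqrt L-1/\sqrt L$ form a fraction $O(\nu)$. Each such neuron has $\int F=O(1)$ by (9).
* The remaining labels with $|z_i|>L^{1/8}$ form a fraction $O(e^{-L^{1/4}/2})$. Each has $\int F\le CL^{3/2}\nu$ by (U) and (9).
* If $|z_i|\le L^{1/8}$, then $|s_i|\le CL^{1/8}\nu$ by (U) and (7). Hence $\int F\le CL^{1/4}\nu^2T_\dagger=o(\nu)$.

By (9) and continuity, $\Lambda\le C\nu$ up to time $T_\dagger$. Rule (W) now makes every label above $\sqrt L+C$ a winner by $T_\dagger$. So $p(T_\dagger)\ge\nu e^{-C\sqrt L}\ge\nu/Q$.

*Step 4: the barrier.* Until $T_\dagger=o(1/\nu)$, neurons with $z_i\le-1$ stay below $-\nu/2$. So $\operatorname{avg}F\ge c\nu^2$ during this period.

At any time, $\lambda\le\kappa s_*p/2$ implies that the average negative part of $s_i$ is at least $s_*p/2$. It then follows that $\operatorname{avg}F\ge cp^2$. Inserting these two facts in (8) over a unit time interval gives
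$$\lambda(t)\ge c\max\{(\nu/Q)^2,\ p(t-1)^2\}\qquad(t\ge1).\tag{10}$$
Thus $\dot s_i\le-c(\nu/Q)^2$ whenever $|s_i|\le2s_{\rm lo}$ and $t\ge1$. Upward motion in this band during $[0,1]$ is $o(s_{\rm lo})$. This proves item 4.

*Step 5: few neurons rise.* Suppose that neuron $i$ first reaches $s_{\rm hi}$ at time $t$. By item 4, $s_i>s_{\rm lo}$ on $[0,t]$. On $[s_{\rm lo},s_*]$, equation (7) reads
$$\tfrac d{dt}h(s_i)=-1+\lambda/\psi'(s_i)+O(\omega Q^4).$$
Let $z_j\ge z_i+1/L$. The gap $h(s_i)-h(s_j)$ is initially at least $c/(L^3\nu)$. Since $\psi'$ increases, the gap loses at most $C\omega Q^4T=o(1/(L^3\nu))$ before $j$ wins. But $h(s_{\rm hi})\le C/(L^4\nu)$, so $j$ must have won by time $t$.

Apply this to the smallest label that has reached $s_{\rm hi}$. By (1), the fraction of neurons that have reached $s_{\rm hi}$ is at most $Cp(t)+Cd^{-5}$.

Let $t_0$ be the first time that $p\ge Rs_{\rm hi}$, for a large constant $R$, or let $t_0=\tau$ if there is none. Only a fraction $O(s_{\rm hi})$ of the neurons reaches $s_{\rm hi}$ before $t_0$. The others stay below $2s_{\rm hi}$ until $t_0+1$. After that time, (10) gives $\lambda\ge2F(2s_{\rm hi})$, so they cannot cross $2s_{\rm hi}$. Together with $\lambda\ge-C\omega\nu^2$, this gives $\operatorname{avg}|s_i|\le Cs_{\rm hi}$.

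For the lower bound on $s_i$, take any $j$ with $z_j\le0$, so that $s_j\le2s_{\rm lo}$ throughout. Whenever $s_j-s_i\ge4s_{\rm lo}$, we have $F(s_j)\le F(s_i)$, and hence $\frac d{dt}(s_j-s_i)\lesssim\omega\nu^2$ from above. Therefore $s_j-s_i\le3L\nu$. Such $j$ make up at least a third of the neurons, and averaging over them gives $s_i\ge-Cs_{\rm hi}$.

*Step 6: transverse displacement.* Crudely, $\Lambda\lesssim\nu T\lesssim1$. So (9) gives $\int F(s_i)\lesssim1$ for every neuron. By Step 5, all but a fraction $\tilde O(\nu)$ of the neurons satisfy $|s_i|\lesssim\nu$ throughout. Using (9), item 3 and (6), we conclude that
$$\Lambda(\tau)\lesssim\nu,\qquad\int_0^\tau J\lesssim\nu,\qquad\int_0^\tau|\bar u|\lesssim\nu^{3/2}.\tag{11}$$

The direction $u_i/\rho_i$ moves at speed at most $|b_i|/\rho_i$. Before winning, its total displacement is $\tilde O(\nu^{3/2})$ by (5) and (11). Between winning and settling, $\rho_i$ decreases and only $O(L)$ time passes. This adds $\tilde O(\nu^{3/2})$ to $|u_i-\rho_i\xi_i|$. After settling, that quantity is at most $2\rho_*$. Item 1 follows. ∎

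Equation (7) is too coarse to tell when a given neuron arrives. The next lemma shows that most neurons follow one common equation much more closely.

**Lemma 4.** *On $[0,T]$, a neuron with $s_i\le s_*$ satisfies $\dot s_i=v(t,s_i)+r_i$, where*
$$v(t,s)=(1-s^2)\big(\psi'(s)-\chi_t(s)-\mu(t)\big),\qquad\chi_t(s)=\operatorname{avg}_js_jH'(ss_j),$$
*the function $\mu=\lambda+\tilde O(\nu^3)$ is the same for all neurons, and*
$$|r_i|\lesssim(|s_i|+\nu)\beta(t)+\nu^{3/2}|s_i|^3+|\zeta_i(t)|.$$
*Here $\int_0^T\beta\lesssim\nu^{3/2}$ and $|\zeta_i|\lesssim\nu^3$. Call $i$* regular *if $\int_0^T|\zeta_i|\le\nu^{9/4}$. In $[N]$, and in each full bin, the fraction of irregular neurons is $\tilde O(\nu^{5/2})$.*

*Proof.* Put $\beta=|\bar u|+\nu J+\nu^{5/2}$. Its integral is bounded by (11). The term $s_iu_i\cdot b_i$ in (2) is covered by (5). In $\gamma_i$, expand with $y=s_is_j$ and $e=u_i\cdot u_j$:
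$$H'(y+e)=H'(y)+H''(y)e+\tfrac12H'''(0)e^2+O\big((y^2+e^2)e^2\big).$$
Multiply by $s_j$ and average over $j$. The first term gives $\chi_t(s_i)$. The second is $\tilde O(|s_i|(\nu J+\nu^{5/2}))$, treating settled neurons separately. The remainder is $\tilde O(\nu^3s_i^2+\nu^5)$.

The third term is a constant times $u_i^\top Su_i$, where $S=\operatorname{avg}s_ju_ju_j^\top$. By Lemma 3(1),
$$u_i^\top Su_i=\frac{\operatorname{tr}S}{d-1}+\zeta_i+\tilde O(\nu^3s_i^2+\nu^{7/2}),\qquad\zeta_i=\langle X_i,S\rangle.$$
The first two terms on the right are each $\tilde O(\nu^3)$. We include the trace term in $\mu$.

Up to a multiple of $I_{\theta^\perp}$ and a Frobenius error $\tilde O(\nu^{5/2})$, the matrix $S$ equals $\operatorname{avg}s_j\rho_j^2X_j$. By Lemma 2(3) and duality, this average has norm at most $\sqrt3\,\nu^2(\operatorname{avg}s_j^2)^{1/2}\lesssim\nu^{5/2}$. A second use of Lemma 2(3) gives $\operatorname{avg}_{i\in I}\zeta_i^2\lesssim\nu^9$. Hence $\operatorname{avg}_{i\in I}(\int_0^T|\zeta_i|)^2\lesssim\nu^7$, and Markov's inequality finishes the proof. ∎

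### 3.2 Opening the Window

*Proof of Theorem 1(a).* For $t\le(1-\delta)T_*$, rule (U) and Lemma 3 give $|s_i|\lesssim\nu$, and $|w_i\cdot w_j|\lesssim\nu$ for $i\ne j$.

Take any $k\le d^{3-\delta}$ neurons. Their Gram matrix dominates $\sigma_7^2[(w_i\cdot w_j)^7]_{ij}$, which dominates $\frac12\sigma_7^2I$ by diagonal dominance. Their vector of correlations with the target has norm $\tilde O(\sqrt k\,\nu^3)=o(1)$. Least squares therefore lowers the loss by only $o(1)$. By Lemma 2(5), the same holds for the empirical inner products. ∎

*Proof of Theorem 1(b).* Fix $y\in(0,s_*)$ and $t\in[(1+\delta)T_*,T_\dagger]$. We first find many neurons with overlap $y+o(1)$ at time $t$.

Solutions of the common equation $\dot{\mathsf s}=v(\cdot,\mathsf s)$ obey (7), so (U) and (W) apply to them. The solution started at $(1-\delta/2)/(at)$ is still $\tilde O(\nu)$ at time $t$. The solution started at $(1+\delta/2)/(at)$ has passed $s_*$. By continuity, some intermediate solution has $\mathsf s(t)=y$. It stays in $[\nu,y]$ on $[0,t]$, because $\Lambda(t)\le C\nu$ and $v(\cdot,y)>0$.

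Its initial label is at most $(1-\delta/4)\sqrt{2\log N}$. The bin containing $\mathsf s(0)$ therefore has expected count at least $d^{-3}N^{\delta/4}\ge d^{12}$. So this bin is full, and most of its neurons are regular.

Let $i$ be one of them. It also stays above $\nu$. Compare $h(s_i)$ with $h(\mathsf s)$, which initially differ by $O(\nu^4)$. In the coordinate $h$, the common equation is $\dot h=-1+(\chi_t+\mu)/\psi'$. The derivative of its right side with respect to $h$ has size at most $C|\mu|/\nu+\tilde O(\nu s)$.

Between the two trajectories, the time integral of this bound is $O(1)$. For the first term, use $\Lambda(t)\le C\nu$. For the second, Cauchy–Schwarz and (9) give $\int(s_i+\mathsf s)\lesssim\nu^{-1/2}$. The forcing satisfies
$$\int_0^t\frac{|r_i|}{F(s_i)}\lesssim\nu^{-1}\nu^{3/2}+\nu^{3/2}T+\nu^{-2}\nu^{9/4}\lesssim\nu^{1/4}.$$
Grönwall's inequality now keeps $s_i$ below $s_*$ and gives $s_i(t)=y+o(1)$, uniformly in $t$.

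Let $\varphi^y=\sum_l\sigma_ly^l\mathrm{He}_l$. Average the neurons just found. Since $u_i\cdot u_j=o(1)$, the squared norm of this average tends to $K(y^2)=\|\varphi^y\|^2$. So does its inner product with $\varphi^y(\theta\cdot x)$. Hence $\varphi^y(\theta\cdot x)$ lies within $o(1)$ of $\mathcal M$.

The functions $\varphi^y$ with $0<y<s_*$ span a dense subspace of the odd functions. Indeed, an odd $\phi$ orthogonal to all of them has $\sum_l\phi_l\sigma_ly^l=0$ on an interval, so $\phi=0$. Choose a finite combination of them with test loss at most $\epsilon/4$. Each $\varphi^y$ is proportional to $B$, so for $B\ge B_0$ the coefficients have $\ell_1$ norm at most one.

Thus $\min_{\mathcal M}\hat{\mathcal L}\le\epsilon/4+o(1)$, and $\mathcal D\le2\|\sigma\|+o(1)$. Apply Lemma 1 with $k$ chosen so that $2\|\sigma\|^2(1+\log k)/k\le\epsilon/2$. Lemma 2(5) transfers the bound to the test loss. ∎

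### 3.3 Closing the Window

At time $T/2$, divide the neurons into the winners $\mathcal W$, the eliminated neurons $\mathcal Z$, and the undecided neurons $\mathcal U$. From now on, $p=|\mathcal W|/N$. By Lemma 3, $\nu/Q\le p\le Cs_{\rm hi}$.

For a unit vector $\xi\perp\theta$, put $w^\circ(\xi)=-p\theta+\sqrt{1-p^2}\,\xi$. Define the reference function
$$f^\circ(x)=\frac{ap^2}{\sigma_1}\,\theta\cdot x+p\,\tilde\sigma(\theta\cdot x)+\mathbb E_\xi\,\tilde\sigma(w^\circ(\xi)\cdot x),$$
where $\xi$ is uniform.

**Lemma 5.** *We have $|\mathcal U|/N\lesssim\nu^{2.2}$. At some iterate with time $t_1\le T$, all of $\mathcal W$ is settled, $s_i=-p+\tilde O(\nu^2)$ on $\mathcal Z$, and $\|f-f^\circ\|\lesssim\nu^{2.2}$.*

*Proof.* By (W), a neuron outside $\mathcal W$ stays below $\Lambda(T)+\nu\lesssim\nu$ on $[0,T/4]$. For $|s|\lesssim\nu$ we have $\partial_sv=(2a+o(1))s$. In this range, Lemma 4 gives $\int|r_i|\lesssim\nu^{9/4}$ for regular neurons and $\int|r_i|\lesssim\nu^2$ for all neurons.

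Let $i$ be the regular undecided neuron with the smallest label, if there is one. Suppose that a regular $j\notin\mathcal W$ has $s_j(0)\ge s_i(0)+\nu^{2.2}$. Since $s_i>s_{\rm lo}$,
$$(s_j-s_i)(T/4)\ge e^{as_{\rm lo}T/4}\big(\nu^{2.2}-\tilde O(\nu^{9/4})\big).$$
As $s_{\rm lo}T=Q$, this is impossible. So every regular label above $z_i+\nu^{1.2}$ belongs to $\mathcal W$. Now (1) and Lemma 4 give $|\mathcal U|/N\lesssim\nu^{2.2}$.

On $[3T/4,T]$, all of $\mathcal W$ is settled and all of $\mathcal Z$ lies in $[-Cs_{\rm hi},-s_{\rm lo}]$. Hence $J,\operatorname{avg}F\lesssim\nu^2$. By (6) and (8), on $[7T/8,T]$ we have $|\bar u|\lesssim\nu^{5/2}$ and $|\lambda|\lesssim\nu^2$.

Differences of overlaps within $\mathcal Z$ contract at rate at least $as_{\rm lo}$, up to the errors $r_i$. So they are $\tilde O(\nu^2)$ on $[7T/8,T]$. Since $\operatorname{avg}s_i=\lambda/\kappa$, we get $s_i=-p+\tilde O(\nu^2)$ on $\mathcal Z$ throughout this interval. Integrating the equation of one such neuron gives
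$$\int_{7T/8}^T(ap^2-\lambda)\,dt=\tilde O(\nu^2).$$
So $\lambda(t_1)=ap^2+\tilde O(\nu^3)$ at some iterate in this interval.

At time $t_1$, the linear parts of $f$ and $f^\circ$ differ by $\tilde O(\nu^{5/2})$. For the nonlinear parts, write $w_i^\circ=w^\circ(\xi_i)$. We make four changes to $\operatorname{avg}\tilde\sigma(w_i\cdot x)$.

* Replacing each $w_i$ in $\mathcal W$ by $\theta$ costs $\tilde O(\nu^{5/2})$.
* Deleting $\mathcal U$ costs $\tilde O(\nu^{2.2})$.
* Replacing each $w_i$ in $\mathcal Z$ by $w_i^\circ$ costs $\tilde O(\nu^{5/2})$. To see this, telescope $w_i^{\otimes l}-(w_i^\circ)^{\otimes l}$ into $l$ terms. Each has one factor $w_i-w_i^\circ$, of norm $\tilde O(\nu^{3/2})$, and $l-1\ge2$ unit factors whose inner products across neurons are $\tilde O(\nu)$. The average of each term therefore has squared norm $\tilde O(\nu^5)$, uniformly in $l$. Finally, $\sum l^2\sigma_l^2<\infty$.
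* Adding the terms $N^{-1}\tilde\sigma(w_i^\circ\cdot x)$ for $i\in\mathcal W\cup\mathcal U$ costs $\tilde O(\nu\cdot\nu^{3/2})$, because $H(w_i^\circ\cdot w_j^\circ)\lesssim\nu^3$ for $i\neq j$.

Lemma 2(4) completes the proof. ∎

The loss alone cannot keep the network in this state. An undecided neuron may still win, and the undecided neurons together could release more energy than the barrier can withstand. We handle this with a Lyapunov function in which large forces are clipped.

Let $V(w)=\langle f^\circ-g(\theta\cdot x),\sigma(w\cdot x)\rangle$. Expanding the square gives
$$\mathcal L=\operatorname{avg}V(w_i)+\tfrac12\|f-f^\circ\|^2+\text{const}.\tag{12}$$
By symmetry, $V(w)=U(\vartheta)$ depends only on the latitude $\vartheta=\arcsin s$. Moreover,
$$U'(\vartheta)=\sqrt{1-s^2}\,\big(ap^2+pH'(s)-\psi'(s)\big)+\tilde O(\nu^3).\tag{13}$$
The error comes from $\mathbb E_\xi[H'(w\cdot w^\circ)w^\circ]$. This vector lies in the span of $\theta$ and a unit vector $e\perp\theta$ along the transverse part of $w$. Its norm is at most $C\,\mathbb E(p+|\xi\cdot e|)^3\lesssim\nu^3$.

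Put $\Gamma=\nu^{2.1}$, so that $\nu^3\ll\Gamma\ll p^2$ by polynomial factors.

**Lemma 6.** *At every iterate after $t_1$, the overlaps in $\mathcal Z$ lie in $[-2p,0]$, all of $\mathcal W$ has $\rho_i\le\rho_*$, and $|N\nabla_i\hat{\mathcal L}-\nabla V(w_i)|\le\Gamma/2$ for all $i$.*

*Proof.* Let $\mathcal R=\hat{\mathcal L}-\operatorname{avg}V(w_i)-\text{const}$, with the constant from (12). Put $n_i=N\nabla_i\mathcal R$ and $G_i=N\nabla_i\hat{\mathcal L}=\nabla V(w_i)+n_i$. By Lemma 2(5),
$$\mathcal R=\tfrac12\|f-f^\circ\|^2+O(d^{-5}),\qquad|n_i|\le C\|f-f^\circ\|+d^{-5}.$$
Define $V^\Gamma$ by clipping $U'$ to $[-\Gamma,\Gamma]$ and integrating. Its gradient is the projection of $\nabla V$ onto the ball of radius $\Gamma$, and is therefore Lipschitz. Our Lyapunov function is
$$\mathcal E=\mathcal R+\operatorname{avg}V^\Gamma(w_i).$$

We prove by induction that $\|f-f^\circ\|\le\nu^{2.12}$, which implies $|n_i|\le\Gamma/2$. Lemma 5 starts the induction. Assume the bound at all iterates from $t_1$ up to the current one.

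First, $\mathcal E$ does not increase. Where there is no clipping, $(\nabla V^\Gamma+n_i)\cdot G_i=|G_i|^2$. Elsewhere, split $n_i$ into a component $n^\parallel$ along $\nabla V$ and an orthogonal component $n^\perp$. Then
$$(\nabla V^\Gamma+n_i)\cdot G_i=(\Gamma+n^\parallel)(|\nabla V|+n^\parallel)+|n^\perp|^2\ge c\Gamma|G_i|^2.$$
One step thus changes $\mathcal E$ by at most $-(c\Gamma\eta-Cd^2\eta^2)\operatorname{avg}|G_i|^2\le0$.

Second, the neurons stay in their regions. Along the interpolated path, $|\dot w_i+\nabla V(w_i)|\le\Gamma$. By (13), $U'>\Gamma$ at $s=0$. Also $U'<-\Gamma$ at $s=-2p$, and on the boundary of the cap $\rho\le\rho_*$ around $\theta$. So neither $\mathcal Z$ nor $\mathcal W$ can leave.

Third, $\operatorname{avg}V^\Gamma$ has little room to decrease from its value at $t_1$.

* On $[-2p,0]$, we have $U'=a(p^2-s^2)+\tilde O(\nu^3)$. This has the sign of $s+p$ outside a neighborhood of $-p$ of radius $\tilde O(\nu^2)$, and is $\tilde O(\nu^3)$ inside it. Each neuron of $\mathcal Z$ can therefore lose at most $\tilde O(\nu^5)$.
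* The winners together can lose at most $Cp\Gamma\rho_*\lesssim\nu^{4.6}$.
* The undecided neurons together can lose at most $\pi\Gamma|\mathcal U|/N\lesssim\nu^{4.3}$, wherever they move.

Since $\mathcal R(t_1)\lesssim\nu^{4.4}$, the next iterate has $\|f-f^\circ\|\lesssim\nu^{2.15}$. This closes the induction. ∎

*Proof of Theorem 1(d).* Lemmas 3, 5 and 6 give $\operatorname{avg}|s_i|\le Cs_{\rm hi}$ at all times. Hence $\mathcal L\ge\mathcal L_0-\operatorname{avg}\psi(s_i)\ge\mathcal L_0-CL^4\nu$. Lemma 2(5) gives the same bound for $\hat{\mathcal L}$. ∎

*Proof of Theorem 1(c).* Every step lowers $\hat{\mathcal L}$ by at least $\frac\eta2\operatorname{avg}|G_i|^2$. So at most $CN/(\eta\Gamma^2)$ iterates have $\max_i|G_i|>\Gamma$. Together with the iterates before $t_1$, these number at most $Nd^3/\eta$.

At any other iterate, Lemma 6 gives $|U'|\le3\Gamma/2$ for every neuron. If $|s_i|\ge Cp$, then (13) implies $\rho_is_i^2\le C\Gamma$. Since $\Gamma\ll p^2$, each neuron satisfies either $|s_i|\le Cp$ or $\rho_i\le C\Gamma$. No neuron is in transit.

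The conditional expectation of neuron $i$ given $\theta\cdot x$ is $\varphi^{s_i}(\theta\cdot x)$. In the first case it has norm $O(p)$. In the second it is within $O(\Gamma)$ of $\pm\sigma(\theta\cdot x)$. So if $\|\mathbf c\|_1\le d^{0.49}$, the conditional expectation of $f_{\mathbf c}$ is within $o(1)$ of a multiple of $\sigma(\theta\cdot x)$. Conditioning cannot increase the loss, and therefore
$$\mathcal L[f_{\mathbf c}]\ge\frac12\left(\|g\|^2-\frac{\langle g,\sigma\rangle^2}{\|\sigma\|^2}\right)-o(1)\ge\frac{\sigma_1^2}{\|\sigma\|^2}\,\mathcal L_0-o(1).$$
The last step uses $g_1=0$, which gives $\langle g,\sigma\rangle^2\le\|g\|^2(\|\sigma\|^2-\sigma_1^2)$. The training loss differs from the test loss by $O((1+\|\mathbf c\|_1)^2d^{-5})=o(1)$. ∎

The advantage of pruning over dense training does not depend on the signs that we added to Algorithm 1.

**Corollary 1.** *Let $g$ be tanh minus its linear Hermite component, and let $\sigma(z)=g(z)+\epsilon z$. Under the conditions of Theorem 1, at every $t\ge(1+\delta)T_*$, one step of unsigned greedy forward selection has loss at most $\epsilon^2/2+o(1)$. The dense network has loss at least $\mathcal L_0-o(1)$ at all times.*

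*Proof.* Both assumptions hold, with $B=1$. By Lemma 2(2), some label is at least $(1-\delta/4)\sqrt{2\log N}$. By (W) and Lemma 3, this neuron settles before $(1+\delta)T_*$, and by Lemma 6 it stays settled. Its loss is $\frac12\|\sigma-g\|^2+o(1)=\epsilon^2/2+o(1)$, and the greedy choice is at least as good up to $o(1)$. The last claim is Theorem 1(d). ∎

## 4 Related work

Greedy forward selection is due to Ye et al. [14], and Wolfe et al. [13] connected its guarantee to the length of pre-training. Their analysis concerns a regime in which the dense loss converges linearly to zero, so there is no conflict with Theorem 1. Malach et al. [10] related neuron pruning at initialization to random features. Kumar et al. [9] gave an information-theoretic barrier to pruning at initialization, in terms of robust interpolation.

The idea that width supplies lucky neurons appears in Allen-Zhu and Li [1] and Edelman et al. [6]. Shi et al. [12] obtain tickets from features created by the first gradient step. These works explain how tickets arise. *To our knowledge, no published result shows that continued gradient descent removes every good subnetwork from a network that earlier contained one.*

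The scalar escape dynamics, and the monotonicity condition on $\psi$, follow Ben Arous et al. [3]. Ren et al. [11] use the largest initial overlaps to obtain sharp escape times, and Arnaboldi et al. [2] study the effect of width on escape in phase retrieval. Berthier et al. [4] derive equations of motion like (2), and observe that neurons with partial overlap can approximate general link functions. We show that gradient descent supplies those neurons during a window, and then withdraws them.

Glasgow et al. [8] prove that the same spherical network, at polynomial width, learns well-specified single-index targets of high information exponent. In our setting the activation has a linear component that the target lacks, and Corollary 1 shows that an arbitrarily small one changes the outcome. Zhou et al. [16] study competitive dynamics for orthogonal multi-index targets. The split (12) into a first variation and a quadratic term is standard in optimization over measures [5]. The clipping in Lemma 6 is what lets us use it despite the undecided neurons.

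## 5 Conclusion

In this work, we determined the sharp time at which a good subnetwork first exists in a two-layer feature-learning model. We showed that greedy forward selection finds one immediately afterwards, and that further pre-training eventually removes all of them. The dense loss gives no visible sign of either transition, so it cannot in general serve as a guide to when to prune.

The scope of the result has several limits:

* The output weights are fixed during pre-training. Our proofs of (c) and (d) depend on this, and we do not claim those parts when both layers are trained.
* As in the analysis of [13], the subnetwork is evaluated without re-training.
* The exponents in the width, sample size and step size are not optimized.
* We prove that the window closes, but we do not locate its closing time sharply.

Finding that closing time, treating higher information exponents, and deciding whether tickets can expire while the dense network learns successfully remain open.

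## References

1. Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. arXiv:2005.10190.
2. L. Arnaboldi, F. Krzakala, B. Loureiro and L. Stephan. Escaping mediocrity: How two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502.
3. G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
4. R. Berthier, A. Montanari and K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.
5. L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.
6. B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: Data, compute, width, and luck. arXiv:2309.03800.
7. J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
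8. M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
9. T. Kumar, K. Luo and M. Sellke. No free prune: Information-theoretic barriers to pruning at initialization. *ICML*, 2024.
10. E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
11. Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
12. Z. Shi, J. Wei and Y. Liang. Provable guarantees for neural networks via gradient feature learning. arXiv:2310.12408.
13. C. R. Wolfe, F. Liao, Q. Wang, J. L. Kim and A. Kyrillidis. How much pre-training is enough to discover a good subnetwork? arXiv:2108.00259.
14. M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans and Q. Liu. Good subnetworks provably exist: Pruning via greedy forward selection. *ICML*, 2020.
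15. H. You et al. Drawing early-bird tickets: Toward more efficient training of deep networks. *ICLR*, 2020.
16. M. Zhou, W. Xu, S. S. Du and M. Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.

## Appendix A: Proof of Lemma 2

*Item 1.* A fixed coordinate of a uniform point on $\mathbb S^{n-1}$ exceeds $y>0$ with probability at most $e^{-ny^2/2}$. Union bounds give the claims about $z_i$ and $\xi_i\cdot\xi_j$. For the mean, use $\mathbb E|\operatorname{avg}w_i(0)|^2=1/N$.

*Item 2.* The first claim is the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from Chebyshev's inequality and a union bound over the $O(d^3)$ bins.

*Item 3.* Condition on the labels, which are independent of the $\xi_i$. We have $\mathbb E\langle X_i,S\rangle^2\le2\|S\|_F^2/(d^2-1)$ and $\|X_i\|_F\le1$. The empirical second-moment operator over $I$ therefore has expected squared Hilbert–Schmidt error at most $1/|I|$. This error exceeds $d^{-2}/2$ with probability at most $4d^{-6}$. Take a union bound over the $O(d^3)$ choices of $I$.

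*Item 4.* For fixed $y$, the expected squared error is $O(1/N)$. The function and its expectation are $O(1)$-Lipschitz in $y$. Apply Chebyshev's inequality on a grid of spacing $d^{-5}$.

*Item 5.* On $|x|\le d$, the products involved and their gradients are bounded by $d^C$ and are $d^C$-Lipschitz in the weights. Hoeffding's inequality on a net of size $\exp(Cd\log d)$ gives uniform error $d^{-6}$ when $A$ is large. The contribution of $|x|>d$ has an envelope whose mean is smaller than every inverse power of $d$, and Markov's inequality handles it.

Finally, boundedness of $\sigma'$ and $\sigma''$ bounds the Lipschitz constant of the gradient map by $Cm^{-1}\sum_j(1+|x_j|+|y_j|)^3$. This quantity has mean $O(d^{3/2})$, so it is at most $d^2$ with probability tending to one. ∎
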